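\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sup}{Sup}

\title{Suprema of Upper Closed Sets and Tractability of Min--Max Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
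\maketitle

\begin{abstract}\noindent
A min--max convex vector optimization problem asks for the minimal vectors in $\R^q$ that bound the outcomes of a decision in all scenarios. For continuous data and compact sets of decisions and scenarios it is bounded, yet it may have no finite weak $\eps$-solution. We show that such solutions always exist if and only if the base of the dual ordering cone has closed skeletons. Otherwise there are instances in which finite sets improve arbitrarily little on a single point. We then find the worst-case size of a solution for normalized data. For $q=3$, the worst case over all ordering cones has order $\eps^{-3/2}$. For $q=4$ the size can grow arbitrarily fast, even with a strictly convex dual base. For each irreducible symmetric cone of rank at least two we determine the exact order. It is $\eps^{-(q-2)}$ for the second-order cone with $q\ge4$. For real positive semidefinite $n\times n$ matrices it is $\eps^{-(\lfloor n(2n+1)/3\rfloor-1)/2}$, times $\log(1/\eps)$ if $n\equiv2\pmod 3$.

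\medskip\noindent
{\bf Keywords:} Vector optimization, robust optimization, self-bounded set, stable convex set, symmetric cone.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27
\end{abstract}

\section{Introduction}

A convex vector optimization problem with ordering cone $C\subseteq\R^q$ is solved approximately by finitely many points whose convex hull, added to $C$, is $\eps$-close to the upper image \cite{LRU}. For a continuous objective on a compact feasible region, $O(\eps^{-(q-1)/2})$ points are enough, by the theorems of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}.

Ulus \cite{Ulus} asked what remains true without compactness and introduced \emph{self-bounded} sets, which lie in a translate of their own recession cone. Section~3 of that paper pursues two properties of this class: its behavior under the operations of set optimization, including the lattice supremum, which is intersection, and its \emph{tractability}, that is, the existence of finite approximations of every accuracy. The second property \cite[Proposition~3.7]{Ulus} needs a restriction. D\"orfler and L\"ohne \cite{DL} proved that approximability amounts to continuity of the support function on its closed domain. This holds for self-bounded sets with a polyhedral recession cone, but it fails for a self-bounded set in $\R^3$ that they construct.

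It is therefore natural to ask how far the two properties can be kept together. Does tractability survive suprema, and how many points does it then cost? The question concerns a standard model, since bounding the outcome of a decision in all scenarios means taking a supremum; see \cite{CK} for vector-valued suprema in robust control. For the semidefinite order, Stott \cite{Stott} parametrized the minimal upper bounds of two matrices, and individual minimal upper bounds of finitely many matrices are computed in \cite{HJPW}. We know of no earlier bounds on the number of points needed to approximate the whole frontier of such a problem.

We first show that suprema preserve tractability of $C$-bounded sets exactly when the base of the dual cone is a \emph{stable} convex set. Sufficiency follows quickly from theorems of Vesterstr\o m \cite{Vest}, O'Brien \cite{OB} and Papadopoulou \cite{Papa} on envelopes of functions. We add that suprema of two points already decide the question, and that for every other cone the failure is as large as it can be.

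The main part of the paper is quantitative and concerns min--max problems with normalized data. With three objectives, $O(\eps^{-3/2})$ points suffice uniformly over all ordering cones, and this uniform bound is sharp. With four objectives no rate holds for all stable cones. For irreducible symmetric cones of rank at least two we obtain matching upper and lower bounds, including the logarithmic factors. They always exceed the order $\eps^{-(q-1)/2}$ of the compact case. As the dimension grows, the exponent is asymptotic to $q$ for second-order cones and to $2q/3$ for real semidefinite cones.

Section~2 fixes notation and recalls the facts about envelopes. Section~3 studies suprema of upper closed sets. The optimization problem and the main theorems are in Section~4, and Section~5 comments on their scope.

\section{Preliminaries}

Throughout, $q\ge2$, the cone $C\subseteq\R^q$ is closed, convex and pointed, and $c\in\Int C$ is fixed. With $C^+$ the dual cone, the set of \emph{weights}
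\[
\Lambda:=\{w\in C^+\mid w^Tc=1\}
\]
is compact and convex of dimension $q-1$. Its relative interior is $\ri\Lambda$. We identify $y\in\R^q$ with the affine function $y(w):=w^Ty$ on $\Lambda$. Then $C$ consists of the nonnegative affine functions and $c$ is the constant $1$. Conversely, every convex body in $\R^{q-1}$ defines a pair $(C,c)$ in this way. We write $y\le_C y'$ if $y'-y\in C$, and $\norm{y}_c:=\max_\Lambda|y|$. The Euclidean norm is $\norm{\cdot}$.

The sets $A=\cl\conv(A+C)$ form a complete lattice under $\supseteq$. Its supremum is the intersection and its infimum is the closed convex hull of the union. A nonempty such set is \emph{bounded} if it lies in a translate of $C$. Its recession cone is then $C$, so it is self-bounded. For bounded $A$, the function
\[
\varphi_A(w):=\inf_{y\in A}y(w)
\]
is finite, concave and upper semicontinuous on $\Lambda$. By separation, $A=\{y\mid y\ge\varphi_A\text{ on }\Lambda\}$.

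\begin{definition}
An \emph{$\eps$-approximation} of a bounded set $A$ is a finite set $Y\subseteq A$ with $\conv Y+C-\eps c\supseteq A$. The least size of one is $N(A,\eps)$, which is $\infty$ if there is none. The set $A$ is \emph{tractable} if $N(A,\eps)<\infty$ for all $\eps>0$.
\end{definition}

Say that $y\in A$ \emph{serves} $w$ if $y(w)\le\varphi_A(w)+\eps$. By separation, a finite set $Y\subseteq A$ is an $\eps$-approximation if and only if every weight is served by a point of $Y$. By upper semicontinuity, it suffices to check the weights in $\ri\Lambda$. If one point serves both $w$ and $w'$, then
\begin{equation}\label{eq:mid}
\varphi_A\Big(\frac{w+w'}2\Big)-\frac{\varphi_A(w)+\varphi_A(w')}2\le\eps .
\end{equation}

The \emph{concave envelope} of a continuous function $g$ on $\Lambda$ is $\hat g(w):=\inf\{y(w)\mid y\ge g\}$. The convex hull of the graph of $g$ is compact, so separation gives
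\begin{equation}\label{eq:env}
\hat g(w)=\max\Big\{\sum_k\lambda_kg(w_k)\ \Big|\ w=\sum_k\lambda_kw_k,\ w_k\in\Lambda,\ \lambda_k>0,\ \sum_k\lambda_k=1\Big\},
\end{equation}
where the sums are finite. For $w\in\ri\Lambda$ the infimum defining $\hat g(w)$ is attained, because the sublevel sets are compact. We call a minimizer $y$ \emph{optimal for $w$}. By \eqref{eq:env}, $w$ is then a convex combination of \emph{contact points}, that is, of weights at which $y=g$.

The \emph{$k$-skeleton} $S_k$ of $\Lambda$ is the union of its faces of dimension at most $k$, and $S_{-1}:=\emptyset$. Equivalently, $S_k$ consists of the points that are not in the relative interior of a $(k+1)$-dimensional convex subset of $\Lambda$. We call $\Lambda$ \emph{stable} if all its skeletons are closed. Polytopes, planar convex bodies and strictly convex bodies are stable. Papadopoulou \cite{Papa} showed that this condition is equivalent to openness of the midpoint map. Together with \cite{Vest,OB}, this gives the following result.

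\begin{theorem}[\cite{OB,Papa,Vest}]\label{thm:CE}
If $\Lambda$ is stable, then $\hat g$ is continuous for every continuous $g\colon\Lambda\to\R$.
\end{theorem}

\section{On Suprema of Convex Upper Closed Sets}

For a nonempty compact set $M\subseteq\R^q$, let
\[
\Sup M:=\bigcap_{a\in M}(a+C),\qquad h_M(w):=\max_{a\in M}a(w).
\]
Then $\Sup M=\{y\mid y\ge h_M\}$, and $\varphi_M:=\varphi_{\Sup M}$ is the concave envelope of $h_M$.

\begin{definition}
A \emph{min--max set} is a set $A=\cl\conv\bigcup_{M\in\FF}\Sup M$, where $\FF$ is a nonempty family of nonempty compact subsets of $\{a\mid\norm{a}_c\le1\}$.
\end{definition}

Such a set satisfies $c+C\subseteq A\subseteq-c+C$ and $\varphi_A=\inf_{M\in\FF}\varphi_M$. The next lemma is a version of \cite[Theorem~3.10]{DL}.

\begin{lemma}\label{lem:jump}
A bounded set $A$ is tractable if and only if $\varphi_A$ is continuous. If $w_j\to w$ and $\varphi_A(w)>\liminf_j\varphi_A(w_j)+\eps$, then $N(A,\eps)=\infty$.
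\end{lemma}
\begin{proof}
If $Y$ is an $\eps$-approximation, then $\min_{y\in Y}y$ is a continuous function between $\varphi_A$ and $\varphi_A+\eps$. This proves the second assertion and the necessity of continuity. If $\varphi_A$ is continuous, the relatively open sets $\{y<\varphi_A+\eps\}$, $y\in A$, cover $\Lambda$, and finitely many of them suffice.
\end{proof}

We show next that without stability the jump in Lemma~\ref{lem:jump} can be almost the whole range of $\varphi_A$.

\begin{proposition}\label{prop:fail}
Suppose that $\Lambda$ is not stable, and let $0<\eps<1$. There is a set $M$ of at most $q+1$ points with $c+C\subseteq\Sup M\subseteq C$ and $N(\Sup M,\eps)=\infty$. In particular, $\{c\}$ is a $1$-approximation of this set.
\end{proposition}
\begin{proof}
Let $k$ be minimal such that $S_k$ is not closed, and take $w_j\in S_k$ with $w_j\to w\notin S_k$. As $S_{k-1}$ is closed, we may assume that $w_j$ lies in a face $G_j$ of dimension exactly $k$. Passing to a subsequence, $G_j$ converges in the Hausdorff metric to a compact convex set $G\ni w$ with $\dim G\le k$.

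Let $p\in G\setminus S_{k-1}$ and choose $p_j\in G_j$ with $p_j\to p$. The relative boundary of $G_j$ lies in the closed set $S_{k-1}$. Hence, for large $j$, $G_j$ contains a $k$-dimensional ball of fixed radius around $p_j$, and $G$ contains one around $p$. This applies to $p=w$. It follows that $\dim G=k$, that $w\in\ri G$, and that the relative boundary of $G$ lies in $S_{k-1}$.

Let $H$ be the affine hull of $G$. Then $H\cap\Lambda=G$. Otherwise, a segment from $w$ to a point of $(H\cap\Lambda)\setminus G$ would meet the relative boundary of $G$ in a point of $\ri(H\cap\Lambda)$, and such a point is not in $S_{k-1}$.

The face of $\Lambda$ that contains $w$ in its relative interior has dimension greater than $k$, so it has an extreme point outside $H$. Write $w$ as a convex combination of extreme points of $\Lambda$ in which this point has a positive coefficient. Delete the terms that lie in $H$ and renormalize. The resulting point $w^*$ is in $H\cap\Lambda=G$. By Carath\'eodory's theorem, it is a convex combination of extreme points $p^1,\dots,p^m\notin G$ with $m\le q$.

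Choose a continuous $g\colon\Lambda\to[0,1]$ that is $0$ on $G$ and $1$ at each $p^i$. Formula \eqref{eq:env} for $-g$ at the extreme point $p^i$ yields an affine function $a^i\le g$ with $a^i(p^i)>\eps$. Let $M=\{0,a^1,\dots,a^m\}$. Then $0\le h_M\le g\le1$, which gives the inclusions, and $\varphi_M(w^*)>\eps$ by \eqref{eq:env}. Take $w_j^*\in G_j$ with $w^*_j\to w^*$. Since $G_j$ is a face, \eqref{eq:env} gives $\varphi_M(w_j^*)\le\max_{G_j}g\to0$. Now apply Lemma~\ref{lem:jump}.
\end{proof}

\begin{proposition}\label{prop:equiv}
The following are equivalent.
\begin{enumerate}[(a)]
\item $\Lambda$ is stable.
\item $\Sup\{a,b\}$ is tractable for all $a,b\in\R^q$.
\item The intersection of any two bounded tractable sets is tractable.
\item Every min--max set is tractable.
\end{enumerate}
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b) follows from Theorem~\ref{thm:CE} and Lemma~\ref{lem:jump}.

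(b)$\Rightarrow$(c). Let $Y$ and $Z$ be $\eps$-approximations of $A$ and $B$. Let $Y'\subseteq\conv Y$ and $Z'\subseteq\conv Z$ be finite $\eps$-nets for $\norm{\cdot}_c$. For each $y\in A\cap B$ there are $a\in Y'$ and $b\in Z'$ with $y+2\eps c\in\Sup\{a,b\}\subseteq A\cap B$. The union of $\eps$-approximations of these finitely many suprema is a $3\eps$-approximation of $A\cap B$.

(c)$\Rightarrow$(d). By induction, suprema of finite sets are tractable. Fix a finite $\eps$-net of the unit ball of $\norm{\cdot}_c$. For $M\in\FF$, let $M'$ consist of the net points within distance $\eps$ of $M$, each shifted by $\eps c$. Then $h_M\le h_{M'}\le h_M+2\eps$. Only finitely many sets $M'$ occur, and the union of $\eps$-approximations of their suprema is a $3\eps$-approximation of the min--max set.

(d)$\Rightarrow$(a) follows from Proposition~\ref{prop:fail}, after scaling $M$ into the unit ball.
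\end{proof}

\begin{remark}
Sums and finite infima of bounded sets correspond to sums and minima of the functions $\varphi_A$, so they preserve tractability. Thus the bounded tractable sets are closed under all the finite operations considered in \cite[Section~3]{Ulus} if and only if $\Lambda$ is stable.
\end{remark}

Both upper bounds in Section~4 use the following selection device, a functional form of the construction in \cite{BI,Dudley}. For an affine function $y$ on $\R^d$ and $\sigma\in\R^d$, put $m_\sigma(y):=y(\sigma)+\frac12\norm{\nabla y}^2$. Then
\[
y(v)=m_\sigma(y)+\tfrac12\norm{v-\sigma}^2-\tfrac12\norm{v-\nabla y-\sigma}^2 .
\]
Hence any two affine functions $y,y'$ satisfy
\begin{equation}\label{eq:compare}
y'(v)-y(v)\le m_\sigma(y')-m_\sigma(y)+\tfrac12\norm{v-\nabla y-\sigma}^2 .
\end{equation}

\begin{lemma}\label{lem:box}
Consider a family of pairs $(v,y)$, with $v\in\R^d$ and $y$ affine, such that all vectors $v-\nabla y$ lie in a box with side lengths $b_1,\dots,b_d>0$. Suppose that the functions are uniformly bounded below at some point. Then one can select at most $\prod_k\lceil b_k/\sqrt\eps\,\rceil$ of the functions so that, for each pair $(v,y)$, some selected $y'$ satisfies $y'(v)\le y(v)+d\eps$.
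\end{lemma}
\begin{proof}
Cover the box by cubes of side $\sqrt\eps$ and group the pairs by a cube containing $v-\nabla y$. Let $\sigma$ be the center of a cube with a nonempty group. By the identity above, $m_\sigma$ is bounded below on the group. Select a member whose value is within $\eps/2$ of the infimum. By \eqref{eq:compare}, the loss is at most $\eps/2+d\eps/8$.
\end{proof}

\section{Min--Max Convex Vector Optimization}

\subsection{Problem Setting and Existence of Solutions}

Let $X$ and $U$ be nonempty compact subsets of Euclidean spaces, with $X$ convex. Let $F\colon X\times U\to\R^q$ be continuous and $C$-convex in the decision $x$. We consider the problem
\begin{equation}\label{P}
\text{minimize } y\text{ with respect to }\le_C\quad\text{subject to}\quad x\in X,\quad F(x,u)\le_C y\ \text{ for all }u\in U. \tag{P}
\end{equation}
Its feasible region is closed and convex. As $X$ is compact, the set of feasible objective values,
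\[
\PP=\bigcup_{x\in X}\Sup F(x,U),
\]
is closed and convex, and it is the upper image of \eqref{P}. We call \eqref{P} \emph{normalized} if $\norm{F(x,u)}_c\le1$ throughout. In that case $\PP$ is a min--max set. Every problem can be normalized, since $N(\lambda\PP,\lambda\eps)=N(\PP,\eps)$ for $\lambda>0$.

A \emph{finite weak $\eps$-solution} \cite{LRU,Ulus} is a finite set of weak minimizers whose objective values form an $\eps$-approximation of $\PP$. Any point of $\PP$ can be moved in direction $-c$ to a boundary point, which is the value of a weak minimizer. So $N(\PP,\eps)$ is the least size of a finite weak $\eps$-solution.

\begin{theorem}\label{thm:exist}
If $\Lambda$ is stable, then every problem \eqref{P} has a finite weak $\eps$-solution for every $\eps>0$. If $\Lambda$ is not stable, then this fails for a problem with $|X|=1$ and $|U|=2$. In the latter case, for each $\eps\in(0,1)$ there is also a problem with $|X|=1$ and $|U|\le q+1$ that has a one-point weak $1$-solution and no finite weak $\eps$-solution.
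\end{theorem}
\begin{proof}
Apply Propositions~\ref{prop:equiv} and~\ref{prop:fail}. For finite $M$, the set $\Sup M$ is the upper image of the problem with $U=M$ and $F(x,u)=u$.
\end{proof}

All bases are stable for $q\le3$, so the following example has the least possible dimension. Its base is the classical source of discontinuous envelopes; compare \cite{Kruskal}.

\begin{ex}
Let $c=(1,0,0,0)$, $a=(0,0,0,1)$ and
\[
C=\{(y_0,y_1,y_2,y_3)\mid y_0\ge\norm{(y_1,y_2)},\ y_0+y_1\ge|y_3|\}.
\]
Then $\Lambda$ is the convex hull of the unit circle in $\R^2\times\{0\}$ and the points $(1,0,\pm1)$. For $M=\{a,-a\}$, the function $\varphi_M$ equals $1$ at $(1,0,0)$. It equals $0$ at all other points of the circle, since they are extreme. Thus minimizing $y$ subject to $\pm a\le_Cy$ has no finite weak $\eps$-solution for any $\eps<1$.
\end{ex}

\begin{ex}
The copositive order on symmetric $n\times n$ matrices also fails for $n\ge3$. Its dual is the completely positive cone. Let $u=(1,1,0,\dots,0)^T$ and $v_\eta=(1,0,\eta,0,\dots,0)^T$. For $\eta>0$, the completely positive matrices with zero $(2,3)$ entry and range in the span of $u,v_\eta$ form a two-dimensional face, which contains $uu^T+v_\eta v_\eta^T$. The limit of this matrix as $\eta\to0$ is in the relative interior of the three-dimensional face supported on the first two coordinates. Hence $S_1$ is not closed.
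\end{ex}

Stability guarantees existence, but it gives no rate.

\begin{proposition}\label{prop:slow}
Let $\Phi\colon(0,1)\to\{1,2,\dots\}$ be nonincreasing. There are a cone $C\subseteq\R^4$ with strictly convex $\Lambda$ and a normalized problem with $|X|=1$ and $|U|=2$ such that $\Phi(\eps)\le N(\PP,\eps)<\infty$ for all $0<\eps<1/4$.
\end{proposition}
\begin{proof}
Put $m_k=\Phi(2^{-k-1})$ and $g(s)=s/2+\sum_{k\ge2}2^{-k}\min\{1,m_k^2s\}$ on $[0,1]$. This function is continuous, concave and strictly increasing, with $g(0)=0$ and $g(1)=1$. Hence
\[
\Lambda=\{(v,t)\in\R^2\times\R\mid\norm v\le1,\ |t|\le g(1-\norm v^2)\}
\]
is strictly convex, and Theorem~\ref{thm:exist} gives finiteness. Let $M$ consist of the affine functions $t$ and $-t$. By \eqref{eq:env}, $\varphi_M(v,t)=g(1-\norm v^2)$.

Let $2^{-k-1}\le\eps<2^{-k}$, and take $m_k$ equally spaced weights on the circle $\norm v=1$, $t=0$. For any two of them, the left side of \eqref{eq:mid} is $g(\norm{v-v'}^2/4)\ge g(m_k^{-2})\ge2^{-k}>\eps$. So $N(\PP,\eps)\ge m_k\ge\Phi(\eps)$.
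\end{proof}

\subsection{Problems with Three Objectives}

In contrast to Proposition~\ref{prop:slow}, one bound holds for all cones in $\R^3$.

\begin{theorem}\label{thm:three}
There is an absolute constant $K$ such that, for $q=3$ and $0<\eps\le1$:
\begin{enumerate}[(a)]
\item for all $(C,c)$, every normalized problem satisfies $N(\PP,\eps)\le K\eps^{-3/2}$;
\item for some $(C,c)$ depending on $\eps$, a normalized problem with $X=[-1,1]$ and $|U|=2$ satisfies $N(\PP,\eps)\ge\eps^{-3/2}/K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $A$ be a min--max set with family $\FF$, and let $\eps=2^{-m}$. It suffices to select $O(\eps^{-3/2})$ points of $A$ so that, for each $M\in\FF$ and $w\in\ri\Lambda$, one of them has value at most $\varphi_M(w)+O(\eps)$ at $w$. All implied constants are absolute.

By John's theorem, choose coordinates $(t,s)$ in which $\Lambda$ lies between the discs of radii $1$ and $2$ around the origin. Then $h_M$ is $1$-Lipschitz for each $M\in\FF$. Call a pair $(w,z)\in\Lambda\times A$ \emph{mild} if both partial derivatives of $z$ lie in $[-2,2]$. Lemma~\ref{lem:box} handles all mild pairs with $O(1/\eps)$ points and a loss of $2\eps$.

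Now let $y=y_0+y_1t+y_2s\in\Sup M$ be optimal for $w$, with $(w,y)$ not mild. Treating the four rotations by right angles separately, we may assume $y_2\ge\max\{|y_1|,2\}$. Let the lower boundary of $\Lambda$ be $p(t)=(t,\chi(t))$, where $\chi$ is a continuous convex function on a compact interval $I\subseteq[-2,2]$.

\emph{Step 1: locating the contact points.} For $\lambda\in[2/y_2,1]$, consider the convex function $\eta=\lambda y\circ p$, extended by $+\infty$ outside $I$. Let $J_\lambda$ be the set of points at which it has a subgradient in $[-4,4]$. These sets are nonempty compact intervals, and they grow as $\lambda$ decreases. Almost everywhere, $\eta'=\lambda y_1+\lambda y_2\chi'$, so $|\chi'|\le1+|\eta'|/2$. Therefore
\[
|(h_{M'}\circ p)'|\le2+|\eta'|/2\qquad\text{for every }M'\in\FF.
\]
It follows that $(\lambda y-h_{M'})\circ p$ is $8$-Lipschitz on $J_\lambda$ and strictly increases as $t$ moves away from $J_\lambda$. Also, $\lambda y-h_{M'}$ strictly increases in $s$. Thus all its minimizers over $\Lambda$ lie in $p(J_\lambda)$. In particular, the contact points of $y$ with $h_M$ lie in $p(J_1)$, and the $t$-coordinate of $w$ lies in $J_1$.

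\emph{Step 2: attaching $y$ to a grid.} Choose $\tau$, depending only on $\Lambda$ and $\eps$, so that $\tau+\eps\mathbb Z$ avoids the endpoints of $I$ and the countably many points at which $\chi$ is not differentiable. Call the points of this grid in $I$ \emph{nodes}. A node $o$ belongs to $J_\lambda$ if and only if $\lambda|(y\circ p)'(o)|\le4$. Let $\lambda\in[2/y_2,1]$ be the largest number for which $J_\lambda$ contains a node, and let $\lambda=2/y_2$ if there is no such number. Define
\[
z:=\lambda y-\sup_{M'\in\FF}\min_\Lambda(\lambda y-h_{M'}).
\]
This is a limit of points of the sets $\Sup M'$, so $z\in A$.

We claim that $z(w)\le y(w)+8\eps$. If $\lambda=1$, then $z\le y$. Otherwise, let $J'$ be the closure of $\bigcup_{\lambda'>\lambda}J_{\lambda'}$. The union contains no node, so $J'$ has length at most $\eps$, and $J_1\subseteq J'\subseteq J_\lambda$. Letting $\lambda'\downarrow\lambda$ in Step~1 shows that $p(J')$ contains a minimizer of $\lambda y-h_M$. Hence $z\le h_M+8\eps$ on $p(J')$. So $z\le y+8\eps$ at the contact points of $y$, and therefore at $w$.

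If $\lambda=2/y_2$, the pair $(w,z)$ is mild and has been handled. Otherwise $J_\lambda$ contains a node. Define the \emph{level} of a node as the least $l\in\{0,\dots,m\}$ for which it lies in $\tau+2^{-l}\mathbb Z$. Attach $(w,z)$ to a node $o\in J_\lambda$ of least level $l$, and put $\ell=2^{-l}\ge\eps$. Then $J_\lambda$ has length at most $4\ell$.

\emph{Step 3: the pairs attached to one node.} Fix $o$ and put $\mu=\inf_{M'\in\FF}h_{M'}(p(o))$. By Step~1 and the definition of $z$, each attached pair satisfies $\mu\le z(p(o))\le\mu+32\ell$. Use the coordinates
\[
v=(t-o)/\sqrt\ell,\qquad \tilde s=s-\chi(o)-\chi'(o)(t-o),
\]
and note that $\tilde s\ge0$ on $\Lambda$. Then $z=z_0(v)+b\tilde s$, where $b>0$ and $z_0$ is affine with
\[
\mu\le z_0(0)\le\mu+32\ell,\qquad|\nabla z_0|\le4\sqrt\ell .
\]
The coordinate $v$ of $w$ satisfies $|v|\le4\sqrt\ell$.

Group the pairs by the value of $v-\nabla z_0$, using $O(\sqrt{\ell/\eps})$ intervals of length $\sqrt\eps$. For the interval with center $\sigma$ we have $m_\sigma(z_0)=\mu+O(\ell)$. Subdivide its group by this value, using $O(\ell/\eps)$ intervals of length $\eps$. From each nonempty class, select a function $z'$ whose coefficient $b$ is within $\eps/\max_\Lambda\tilde s$ of the infimum over the class. By \eqref{eq:compare} and $\tilde s\ge0$, every pair of the class satisfies $z'(w)\le z(w)+3\eps$.

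There are at most $5\cdot2^l$ nodes of level $l$. So the number of points selected in this step is
\[
O\Big(\sum_{l=0}^m2^l(2^{-l}/\eps)^{3/2}\Big)=O(\eps^{-3/2}).
\]

(b) Let $L=1/(3\eps)$, $\psi(s)=1+(\log s)/L$ and $\Lambda=\{(t,s)\mid e^{-L}\le s\le1,\ |t|\le\psi(s)\}$. For $x\in[-1,1]$ and $u\in\{-1,1\}$, let $F(x,u)$ be the affine function $ut+x^2-2xt$. It is $C$-convex in $x$, and $\norm F_c\le4$. The concave envelope of $|t|$ is $\psi(s)$, so $\varphi_\PP(t,s)=\psi(s)-t^2$.

Take the weights with $s=e^{-2k}$ for integers $0\le k\le L/4$ and with $t\in(-\frac12+3\sqrt\eps\,\mathbb Z)\cap[-\frac12,\frac12]$. There are at least $\eps^{-3/2}/36$ of them. For any two, the left side of \eqref{eq:mid} equals
\[
\tfrac14(t-t')^2+3\eps\log\cosh(k-k')>\eps,
\]
since $\log\cosh1>1/3$. Hence $N(\PP,\eps)\ge\eps^{-3/2}/36$. To normalize, carry out the construction with $4\eps$ in place of $\eps$ and divide $F$ by $4$.
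\end{proof}

\subsection{Symmetric Ordering Cones}

An irreducible symmetric cone $C$ is the cone of squares of a simple Euclidean Jordan algebra $V$. Let $V$ have product $\circ$, unit $c$, rank $n\ge2$ and Peirce constant $\beta$, so that $q=n+\beta n(n-1)/2$. The second-order cone has $n=2$ and $\beta=q-2$. Real and complex positive semidefinite matrices have $\beta=1$ and $\beta=2$. With the inner product $\ip xy=\tr(x\circ y)$, we have $C^+=C$ and $\Lambda=\{w\in C\mid\tr w=1\}$, and $\norm{\cdot}_c$ is the spectral norm.

Let $P(z)x=2z\circ(z\circ x)-z^2\circ x$. For matrices, $x\circ y=(xy+yx)/2$ and $P(z)x=zxz$. We use the following standard facts; see \cite{FK} unless another source is given.
\begin{enumerate}[(J1)]
\item Multiplication by $z$ and the map $P(z)$ are self-adjoint, and $P(z)C\subseteq C$. If $x,y\in C$ and $\ip xy=0$, then $x\circ y=0$. The multiplications by $x$ and $x^{-1}$ commute. So do those by an idempotent $p$ and any $u$ with $p\circ u=0$. Multiplication by an idempotent has its eigenvalues in $\{0,\frac12,1\}$.
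\item Each $s\in V$ can be written as $\sum_is_ie_i$, with eigenvalues $s_1\le\dots\le s_n$ and a Jordan frame $(e_i)$. There is an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\R e_i$ and $\dim V_{ij}=\beta$ for $i<j$. On $V_{ij}$, multiplication by $s$ acts as $(s_i+s_j)/2$, and $P(s)$ acts as $s_is_j$. We write $y_{ij}$ for the components of $y$.
\item Under Lebesgue measure on $V$, or on the hyperplane $\tr s=1$, the ordered eigenvalues have density proportional to $\prod_{i<j}(s_j-s_i)^\beta$. Each ordered eigenvalue is monotone with respect to $\le_C$ \cite{Hirz}.
\item The faces of $C$ are the cones of squares of the subalgebras $\{x\mid p\circ x=x\}$, with $p$ idempotent \cite[Proposition~16]{IL}. Their dimensions are $k+\beta k(k-1)/2$, $0\le k\le n$. So $\Lambda$ has no one-dimensional faces, and its extreme points are the primitive idempotents.
\end{enumerate}
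Define
\[
d_i=1+\beta(n-i),\qquad d_i'=1+\beta(i-1),\qquad \kappa_i=\frac{d_i}2-d_i'=\frac{\beta(n+2-3i)-1}2 .
\]
Here $d_i=\dim\bigoplus_{j\ge i}V_{ij}$ and $\sum_{i<n}d_i=q-1$. The numbers $\kappa_1,\dots,\kappa_{n-1}$ strictly decrease, and one of them is zero exactly when $\beta=1$ and $n\equiv2\pmod3$. Let $\iota=1$ in that case and $\iota=0$ otherwise, and put
\[
\theta=\frac{q-1}2+\sum_{i=1}^{n-1}\max\{\kappa_i,0\},\qquad\Psi(\eps)=\eps^{-\theta}\big(\log(1/\eps)\big)^\iota .
\]
In this subsection, the constants implied by $O$, $\lesssim$ and $\gtrsim$ depend only on $n$ and $\beta$.

\begin{theorem}\label{thm:sym}
Let $C$ be an irreducible symmetric cone of rank $n\ge2$ with unit $c$. Every normalized problem \eqref{P} satisfies $N(\PP,\eps)\lesssim\Psi(\eps)$ for $0<\eps\le1/2$. There is one normalized problem, with $F$ affine in $x$, that satisfies $N(\PP,\eps)\gtrsim\Psi(\eps)$ for all such $\eps$.
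\end{theorem}

The upper bound rests on a second-moment inequality for optimal points. We extend $\varphi_A(w)=\inf_{y\in A}\ip wy$ to all $w\in C$. Part (b) below resembles Nielsen's continuity bound for the entanglement of formation \cite{Nielsen}.

\begin{lemma}\label{lem:moment}
Let $M$ be a nonempty compact subset of the unit ball of $\norm{\cdot}_c$.
\begin{enumerate}[(a)]
\item If $w\in\Int C$ and $y$ minimizes $\ip w\cdot$ over $\Sup M$, then $\ip w{y^2}\le\tr w$.
\item If $w\in C$, $\tr w\le1$ and $0<\eps\le1$, then $\varphi_M(w+\eps^2c)\le\varphi_M(w)+O(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Using contact points, write $w=\sum_kw_k$ with $w_k\in C$ and $\ip{w_k}{y-a_k}=0$ for some $a_k\in M$. As $y-a_k\in C$, (J1) gives $w_k\circ(y-a_k)=0$. Therefore
\[
\ip{w_k}{y^2-a_k^2}=\ip{w_k\circ(y-a_k)}{y+a_k}=0 .
\]
Since $a_k^2\le_Cc$, we get $\ip{w_k}{y^2}\le\tr w_k$. Now sum over $k$.

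(b) For $0<\tau\le1$, let $y$ be optimal for $w+\tau c$. By (a), $\tau\norm y^2\le1+n$, so $\tr y\lesssim\tau^{-1/2}$. Hence
\[
\varphi_M(w+2\tau c)\le\ip{w+2\tau c}y\le\varphi_M(w+\tau c)+O(\sqrt\tau).
\]
Sum over $\tau=\eps^2/2,\eps^2/4,\dots$ and use upper semicontinuity of $\varphi_M$ at $w$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sym}]
Let $A$ be a min--max set with family $\FF$. It suffices to construct an $O(\eps)$-approximation of size $O(\Psi(\eps))$ when $n\eps^2\le1/2$.

\emph{Step 1: moving away from the boundary.} For $w\in\Lambda$, let $w'=(1-n\eps^2)w+\eps^2c$. Lemma~\ref{lem:moment}(b) gives $\varphi_A(w')\le(1-n\eps^2)\varphi_A(w)+O(\eps)$. Every $y\in A$ satisfies $-c\le_Cy$, so $(1-n\eps^2)y(w)\le y(w')+n\eps^2$. Thus we only need to serve the weights in
\[
\Omega=\{w\in\Lambda\mid\eps^2c\le_Cw\}
\]
with error $O(\eps)$.

\emph{Step 2: covering by order intervals.} These intervals play the role of the Macbeath regions used in polytope approximation \cite{AFM}. Let $Q(s)=\{w\mid s/2\le_Cw\le_C2s\}$. Choose a maximal set of centers $s\in\Omega$ such that none lies in the interval of another. The relation $w\in Q(s)$ is symmetric, so the intervals cover $\Omega$. The smaller sets $B(s)=\{w\mid\frac45s\le_Cw\le_C\frac54s\}$ are pairwise disjoint.

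The \emph{type} of a center $s$ is the vector $\rho$ of powers of two with $\rho_i/2<\sqrt{s_i}\le\rho_i$. Then $\eps\le\rho_i\le1$ and $\rho_n\ge n^{-1/2}$. Since $B(s)=P(s^{1/2})B(c)$, (J2) shows that its volume is $\gtrsim\prod_{i<n}\rho_i^{d_i+d_i'}$. The $i$th eigenvalue of each of its points lies in $[0,2\rho_i^2]$. By (J3), the set of all points with this property has volume $\lesssim\prod_{i<n}\rho_i^{2d_i'}$. Hence the number of centers of type $\rho$ is
\begin{equation}\label{eq:centers}
O\Big(\prod_{i<n}\rho_i^{d_i'-d_i}\Big).
\end{equation}

\emph{Step 3: serving one interval.} Fix a center $s$ of type $\rho$ and use its decomposition (J2). Consider all pairs $(w,y)$ with $w\in\Omega\cap Q(s)$ and $y$ optimal for $w$ in some $\Sup M$, $M\in\FF$. We have $0\le_CP(s^{-1/2})w\le_C2c$. Moreover, by Lemma~\ref{lem:moment}(a),
\[
\sum_{i\le j}\frac{s_i+s_j}2\norm{y_{ij}}^2=\ip s{y^2}\le2\ip w{y^2}\le2 .
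\]
Consequently,
\[
\norm{w_{ij}}\lesssim\rho_i\rho_j,\qquad\norm{y_{ij}}\lesssim1/\rho_j\qquad(i\le j).
\]
Put $\bar w=w/\ip w{e_n}$, where $1/(2n)\le\ip w{e_n}\le1$. On the hyperplane $\bar w_{nn}=e_n$, use the coordinates
\[
v_{ij}=\frac{\bar w_{ij}}{\rho_j\sqrt{\rho_i}}\qquad(i\le j,\ i<n).
\]
Then $\ip{\bar w}y$ is an affine function of $v$ whose gradient has the blocks $\rho_j\sqrt{\rho_i}\,y_{ij}$. Its value at $v=0$ is at least $-1$. Both $v_{ij}$ and the corresponding gradient block have norm $O(\sqrt{\rho_i})$. So Lemma~\ref{lem:box} applies to a box with $d_i$ sides of length $O(\sqrt{\rho_i})$ for each $i<n$. As $\rho_i\ge\eps$, it selects
\begin{equation}\label{eq:cell}
O\Big(\prod_{i<n}(\rho_i/\eps)^{d_i/2}\Big)
\end{equation}
points of $A$. At each $w\in\Omega\cap Q(s)$, their minimum is at most $\varphi_M(w)+O(\eps)$ for all $M\in\FF$, and hence at most $\varphi_A(w)+O(\eps)$.

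Multiply \eqref{eq:centers} by \eqref{eq:cell} and sum over the types. The total number of points is
\[
\lesssim\eps^{-(q-1)/2}\prod_{i<n}\ \sum_{0\le k\le\log_2(1/\eps)}2^{k\kappa_i}\lesssim\Psi(\eps).\qedhere
\]
\end{proof}

For the lower bound, consider \eqref{P} with
\begin{equation}\label{eq:hard}
X=\Lambda,\qquad U=\{z\in V\mid\norm z\le2n\},\qquad F(x,z)=2z-P(z)x .
\end{equation}
If all $z\in V$ were allowed, the least upper bound of $F(x,\cdot)$ for invertible $x$ would be $x^{-1}$. The next lemma shows that the compact scenario set gives the same frontier. The decomposition in its proof is of the kind used by Sturm and Zhang \cite{SZ}.

\begin{lemma}\label{lem:hard}
For the data \eqref{eq:hard}, we have $\PP=\{x^{-1}\mid x\in\ri\Lambda\}+C$, and $\varphi_\PP(r^2)=1$ for all $r\in\ri\Lambda$.
\end{lemma}
\begin{proof}
For $x\in\ri\Lambda$, expanding with (J1) gives $x^{-1}-F(x,z)=P(x^{-1}-z)x\in C$. Hence $x^{-1}\in\PP$. In particular, $\varphi_\PP(r^2)\le\ip{r^2}{r^{-1}}=1$.

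Now let $(x,y)$ be feasible, let $r\in\ri\Lambda$, and put $g=r^{-1}$. Then $\ip{r^2}{g^2}=n\le n^2\tr r^2$. An extreme point of the intersection of $\Lambda$ with a halfspace lies in a face of $\Lambda$ of dimension at most one. By (J4), it is a primitive idempotent. Applying this to the halfspace $\ip\cdot{g^2}\le n^2$, we obtain
\[
r^2=\sum_k\lambda_kp_k,\qquad\lambda_k>0,\qquad p_k\text{ idempotent},\qquad\ip{p_k}{g^2}\le n^2 .
\]
Write $g=z_k+u_k$, where $u_k$ is the orthogonal projection of $g$ onto the kernel of multiplication by $p_k$. The nonzero eigenvalues of that map are at least $1/2$. So $\norm{z_k}^2\le2\ip{p_k\circ g}g\le2n^2$, and $z_k\in U$. By (J1), $\ip{p_k}{u_k}=0$, and for every $v\in V$,
\[
v\circ(u_k\circ p_k)+u_k\circ(v\circ p_k)-(v\circ u_k)\circ p_k=0 .
\]
The left side is the polarization of $z\mapsto P(z)p_k$ at $(v,u_k)$. Thus $P(z_k)p_k=P(g)p_k$, and
\[
\ip{p_k}y\ge\ip{p_k}{F(x,z_k)}=2\ip{p_k}g-\ip{P(g)p_k}x .
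\]
Summing with the coefficients $\lambda_k$ and using $P(g)r^2=c$, we get $\ip{r^2}y\ge2\tr r-\tr x=1$. This proves $\varphi_\PP(r^2)=1$.

By continuity, $\ip{r^2}y\ge1$ for all $r\in\Lambda$, so $y\in\Int C$. The choice $r=y^{-1}/\tr y^{-1}$ gives $\tr y^{-1}\le1$. For this $r$ we have $r^{-1}=(\tr y^{-1})\,y\le_Cy$, which proves the formula for $\PP$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sym}]
Normalizing \eqref{eq:hard} changes $\eps$ by a constant factor, so we work with \eqref{eq:hard} itself. We may assume that $\eps$ is small. Let $Y$ be an $\eps$-approximation. By Lemma~\ref{lem:hard}, we may replace its points by smaller ones of the form $x^{-1}$, $x\in\ri\Lambda$.

For $x^{-1}\in Y$, let $E_x$ be the set of $r\in\ri\Lambda$ such that $x^{-1}$ serves $r^2/\tr r^2$. These sets cover $\ri\Lambda$. Let $r\in E_x$ and $\Delta=r-x$. Since $\tr r^2\le1$, Lemma~\ref{lem:hard} gives, in the decomposition (J2) of $x$,
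\begin{equation}\label{eq:chi}
\eps\ge\ip{r^2}{x^{-1}}-1=\ip{x^{-1}}{\Delta^2}=\sum_{i\le j}\frac12\Big(\frac1{x_i}+\frac1{x_j}\Big)\norm{\Delta_{ij}}^2 .
\end{equation}
Thus $\norm{\Delta_{ij}}^2\le2\eps x_i$. The component $\Delta_{nn}$ is determined by $\tr\Delta=0$. Hence the $(q-1)$-dimensional volume of $E_x$ is $\lesssim\prod_{i<n}(\eps x_i)^{d_i/2}$.

Put $\tilde x=x+4\eps c$. The product $\tilde x_i\tilde x_j$ is at least $4\eps\max\{x_i,x_j\}$, so \eqref{eq:chi} gives
\[
\norm{P(\tilde x^{-1/2})\Delta}^2=\sum_{i\le j}\frac{\norm{\Delta_{ij}}^2}{\tilde x_i\tilde x_j}\le\frac14 .
\]
Therefore $-\tilde x/2\le_C\Delta$, that is, $x\le_C2r+4\eps c$. By (J3), the eigenvalues satisfy $x_i\le4(r_i+\eps)$. So the integral of $\prod_{i<n}(r_i+\eps)^{-d_i/2}$ over $E_x$ is $O(\eps^{(q-1)/2})$, and
\begin{equation}\label{eq:integral}
|Y|\gtrsim\eps^{-(q-1)/2}\int_\Lambda\prod_{i<n}(r_i+\eps)^{-d_i/2}\,dr .
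\end{equation}
Restrict the integral to the points whose eigenvalues satisfy, for $i<n$,
\[
r_i\in\begin{cases}
[4^i\eps,\ 2\cdot4^i\eps]&\text{if }\kappa_i>0,\\
[4^i\eps,\ 4^{i-n}]&\text{if }\kappa_i=0,\\
[4^{i-n}/2,\ 4^{i-n}]&\text{if }\kappa_i<0.
\end{cases}
\]
The $\kappa_i$ strictly decrease. So for small $\eps$, every such choice, completed by $r_n=1-\sum_{i<n}r_i$, satisfies $r_1\ge\eps$, $r_{i+1}\ge2r_i$ and $r_n\ge1/2$. The density in (J3) is then $\gtrsim\prod_{i<n}r_i^{d_i'-1}$. Consequently, the integral in \eqref{eq:integral} is
\[
\gtrsim\prod_{i<n}\int r_i^{-\kappa_i-1}\,dr_i ,
\]
with each factor taken over its interval. In the three cases, the factor has order $\eps^{-\kappa_i}$, $\log(1/\eps)$ and $1$, respectively. This gives $|Y|\gtrsim\Psi(\eps)$.
\end{proof}

\begin{remark}
For the second-order cone, $\kappa_1=(q-3)/2$. The worst-case size therefore has order $\eps^{-1}\log(1/\eps)$ for $q=3$ and $\eps^{-(q-2)}$ for $q\ge4$. For real positive semidefinite matrices, checking the three residues of $n$ modulo $3$ gives $\sum_{i\ge1}\max\{n+1-3i,0\}=\lfloor n(n-1)/6\rfloor$. Hence
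\[
\theta=\frac12\Big(\Big\lfloor\frac{n(2n+1)}3\Big\rfloor-1\Big).
\]
For $n=2,3,4,5$ the orders are $\eps^{-1}\log(1/\eps)$, $\eps^{-3}$, $\eps^{-11/2}$ and $\eps^{-17/2}\log(1/\eps)$.
\end{remark}

\section{Concluding Remarks}

The lattice operations and the finite approximations of \cite{Ulus} are compatible, on bounded sets, exactly for ordering cones with a stable dual base. This class is much larger than that of polyhedral cones. It contains all cones in $\R^3$ and, by Theorems~\ref{thm:exist} and~\ref{thm:sym}, the second-order and semidefinite cones. For the latter two families, one supremum inside the problem strictly raises the worst-case order of the solution size.

For a non-polyhedral cone, the approximations counted here are sums of a polytope and $C$, as in the solution concept of \cite{Ulus}. The bounds concern the size of a solution and not the work needed to find it. Two questions are left open. The cone in Theorem~\ref{thm:three}(b) depends on $\eps$, and we have not determined the largest growth for a single cone in $\R^3$. The extremal problem \eqref{eq:hard} has a continuum of scenarios, so the lower bound of Theorem~\ref{thm:sym} is not claimed for a fixed finite number of them.

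\end{document}
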